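\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}
\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\aN}{\alpha^{\rm Nest}}
\newcommand{\aC}{\alpha^{\rm cop}}
\newcommand{\aX}{\alpha^{\rm XGH}}
\newcommand{\aT}{\alpha^{\rm tri}}
\newcommand{\aP}{\alpha^{\rm pair}}

\begin{document}
\title{Improving SDP bounds for quadratic minimization over the $\ell^1$-ball by polynomial factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bomze, Frommlet and Rubey proved that the copositive bound for the minimum of a quadratic form over the $\ell^1$-ball in $\R^n$ dominates a bound of Nesterov. We determine by how much. For $n\ge6$ the ratio of the two is at most $\sqrt{n/2}$, and this value is attained if and only if there is a Hadamard matrix of order $n/2$. The later refinement by Xia, Gong and Han is shown to beat Nesterov's bound by a factor $n^{1-o(1)}$ on explicit instances, whereas no valid bound can gain more than $n$. We then give two SDP bounds which dominate this refinement. The first only adds linear inequalities and gains a factor of order $n^{1/4}$ on suitable instances. The second uses a matrix of order $n^2$ and gains $n^{1/2-o(1)}$ over the first. The gain of the first bound extends to the $\ell^p$-ball for $p\le4/3$.
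\end{abstract}

\section{Introduction}
Let $\|y\|_p$ be the $p$-norm of $y\in\R^n$ and $B_p=\{y\in\R^n:\|y\|_p\le1\}$. For a symmetric $n\times n$ matrix $C$ we study lower bounds on
$$\alpha^*(C)=\min\{y\T Cy: y\in B_1\}\,.$$
This value is NP-hard to compute \cite{Hsia}; see \cite{Bh} for hardness of approximation. Nesterov \cite[p.~387]{Nest} gave an SDP bound $\aN$. Bomze, Frommlet and Rubey \cite{BFR} rewrote the problem as a Standard Quadratic Optimization Problem (StQP) and applied the copositive bound $\aC$ of \cite{BdeK}. Their main theorem says that $\aN\le\aC$, with strict inequality for some $C$; the ratio in their example is $4/3$. Further comparisons are in \cite{PT,Xia}, and for related StQP bounds in \cite{AnBu,AoXia}. Xia, Gong and Han \cite{XGH} added complementarity constraints and obtained a bound $\aX\ge\aC$, which is better by about $1.5\%$ on a numerical example with $n=6$. Apart from general-purpose hierarchies and cuts \cite{BdeK,BFL}, this is the strongest SDP bound for the problem that we know of. We have found no result on the possible size of these improvements.

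We introduce two further bounds, so that
\begin{equation}\label{chain}
\aN\le\aC\le\aX\le\aT\le\aP\le\alpha^*\,,
\end{equation}
and show that each bound beats its predecessor by a power of $n$. If $C$ is not positive semidefinite, all values in \eqref{chain} are negative. For two bounds $\alpha^a\le\alpha^b$ let $\rho_n(a,b)$ be the supremum of $\alpha^a(C)/\alpha^b(C)$ over all such $C$ of order $n$. It never exceeds $n$. We prove
\begin{align*}
\rho_n({\rm Nest},{\rm cop})&=(1+o(1))\sqrt{n/2}\,,&\rho_n({\rm Nest},{\rm XGH})&=n^{1-o(1)},\\
\rho_n({\rm cop},{\rm XGH})&\ge n^{1/2-o(1)},&\rho_n({\rm XGH},{\rm tri})&=\Omega(n^{1/4})\,,\\
\rho_n({\rm tri},{\rm pair})&\ge n^{1/2-o(1)}.
\end{align*}
The last three are lower estimates only; the exact orders remain open.

The rest of the note proceeds as follows. Section~\ref{ref} rewrites the known bounds with two matrix variables, and Section~\ref{new} defines the new ones. Section~\ref{sharp} gives the sharp form of the theorem of \cite{BFR}. The other separations are established in Section~\ref{signed}, with data matrices built from finite fields. We close with random instances and with the $\ell^p$-ball.

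\section{Reformulation with two matrix variables}\label{ref}
Throughout, $e$ and $E=ee\T$ are the all-ones vector and matrix of suitable size, $e_i$ are the unit vectors, and $\Delta^n=\{u\in\R^n_+:e\T u=1\}$. The cones of positive semidefinite and of entrywise nonnegative symmetric matrices are $\PP$ and $\NN$. We write $A\bullet B=\tr(AB)$, and $A\succeq B$ if $A-B\in\PP$. Both $|A|$ and $A\le B$ are meant entrywise. Nesterov's bound is
$$\aN(C)=\min\{C\bullet W:\Diag(u)\succeq W\succeq O,\ u\in\Delta^n\}\,.$$
The copositive bound, denoted by $\alpha^{\rm cop}_{Q_C}$ in \cite{BFR}, is
\begin{equation}\label{cop}
\aC(C)=\min\{Q_C\bullet X:X\in\PP\cap\NN,\ E\bullet X=1\}\,,
\end{equation}
where
$$Q_C=\begin{bmatrix}C&-C\\-C&C\end{bmatrix},\qquad X=\begin{bmatrix}U&Y\\Y\T&V\end{bmatrix}.$$
The bound $\aX(C)$ arises from \eqref{cop} by requiring $E\bullet X\le1$ instead of equality, and adding $\diag Y=0$.

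It is more convenient to work with symmetric $n\times n$ matrices $W$ and $Z$ which stand for $yy\T$ and $|y|\,|y|\T$. Consider the conditions
\begin{gather}
W\succeq O,\quad Z\succeq O,\quad |W|\le Z,\quad E\bullet Z\le1\,,\tag{F1}\\
\diag W=\diag Z\,.\tag{F2}
\end{gather}

\begin{prop}\label{two}
The minimum of $C\bullet W$ equals $\aC(C)$ under {\rm(F1)}, and $\aX(C)$ under {\rm(F1)} and {\rm(F2)}.
\end{prop}
\begin{proof}
Given $X\in\PP\cap\NN$, put $W=U-Y-Y\T+V$ and $Z=U+Y+Y\T+V$. These matrices are positive semidefinite, and $|W|\le Z$. Conversely, given such $W$ and $Z$, put $U=V=(Z+W)/4$ and $Y=(Z-W)/4$. Then $X\in\NN$, and $X\in\PP$ because its quadratic form at $(a,b)$ is
$$\tfrac14(a+b)\T Z(a+b)+\tfrac14(a-b)\T W(a-b)\,.$$
In both directions $Q_C\bullet X=C\bullet W$, $E\bullet X=E\bullet Z$ and $4\diag Y=\diag(Z-W)$. Finally, under (F1) alone we can reach $E\bullet Z=1$ by increasing $Z_{11}$.
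\end{proof}

\section{Stronger relaxation bounds}\label{new}
The first new bound uses an inequality for three coordinates. It reflects that a sum of three signs cannot vanish, as do the triangle inequalities for the cut polytope \cite{BM}.

\begin{lem}\label{cut}
For all $y\in\R^3$ and $s\in\{-1,1\}^3$ we have
$$11\,\|y\|_1^2\le32\,\|y\|_2^2+4\,(s\T y)^2.$$
\end{lem}
\begin{proof}
After changing signs of coordinates we may take $s=e$. The matrix
\begin{equation}\label{D}
D=\tfrac1{11}(32I_3+4E)
\end{equation}
has inverse $\frac1{32}(11I_3-E)$. Choose $r\in\{-1,1\}^3$ with $r\T y=\|y\|_1$. Since $(e\T r)^2\ge1$, we get $r\T D^{-1}r\le1$, and the Cauchy--Schwarz inequality yields $(r\T y)^2\le y\T Dy$.
\end{proof}

Let $W_J$ and $Z_J$ be the principal submatrices on an index set $J$. We define $\aT(C)$ as the minimum of $C\bullet W$ under (F1), (F2) and
\begin{equation}
11\,E\bullet Z_J\le32\tr W_J+4\,s\T W_Js\qquad(|J|=3,\ s\in\{-1,1\}^3)\,.\tag{F3}
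\end{equation}
This SDP still has only two semidefinite blocks of order $n$, along with $4\binom n3$ additional linear inequalities.

For the second bound, let $T$ be the $n^2\times n$ matrix with rows $e_i\T$ and $(e_i\pm e_j)\T$, $i<j$. We define $\aP(C)$ as the minimum of $C\bullet W$ under (F1)--(F3) and
\begin{equation}
\tilde Z\succeq O,\quad |TWT\T|\le\tilde Z\le|T|Z|T|\T,\quad\diag\tilde Z=\diag(TWT\T)\,,\tag{F4}
\end{equation}
where $\tilde Z$ is a further symmetric matrix variable.

\begin{prop}\label{basic}
The chain \eqref{chain} holds, and all its members vanish if $C\in\PP$. If $C\notin\PP$, they lie between $\lambda_{\min}(C)$ and $\lambda_{\min}(C)/n$. All ratios $\rho_n(a,b)$ are nondecreasing in $n$.
\end{prop}
\begin{proof}
The first inequality of \eqref{chain} is the theorem of \cite{BFR}. In our variables it holds because (F1) makes $\Diag(Ze)-W$ diagonally dominant with nonnegative diagonal, and $e\T Ze\le1$. The next three come from adding constraints. For the last one, any $y\in B_1$ gives the feasible point $W=yy\T$, $Z=|y|\,|y|\T$, $\tilde Z=|Ty|\,|Ty|\T$, by Lemma~\ref{cut}.

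Every $W$ feasible for $\aN$ has $W\succeq O$ and $\tr W\le1$. Hence $\aN(C)\ge\min\{0,\lambda_{\min}(C)\}$. An eigenvector scaled to $\|y\|_1=1$ has $\|y\|_2^2\ge1/n$, so $\alpha^*(C)\le\lambda_{\min}(C)/n$ if $C\notin\PP$.

Appending a zero row and column to $C$ changes none of the bounds. Indeed, feasible points can be restricted to the old coordinates (increasing $u$ if necessary), and they can be padded with zeros. In the latter case (F3) holds for the new triples because $E\bullet Z_J\le2\tr Z_J=2\tr W_J$ there, and (F4) is met by repeating rows and columns of $\tilde Z$ and adding a zero one.
\end{proof}

\section{The copositive bound versus Nesterov's bound}\label{sharp}
Put
$$\beta_n=\max\left\{\frac{1+\sqrt n}2,\ \sqrt{\frac n2}\right\}.$$
The second term is strictly larger exactly when $n\ge6$. Recall that a Hadamard matrix of order $m$ is a matrix $H$ with entries $\pm1$ and $HH\T=mI$. The comparison rests on the following lemma, whose Cauchy--Schwarz step is familiar from estimates of projection constants \cite{KLL}.

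\begin{lem}\label{major}
Let $\Diag(u)\succeq W\succeq O$ with $u\in\Delta^n$, and define
$$\gamma(W)=\min\{E\bullet Z:Z\succeq O,\ Z\ge|W|\}\,.$$
Then
\begin{description}
\item[(a)] $\gamma(W)\le\beta_n$; and
\item[(b)] if $n\ge6$ and $\gamma(W)=\beta_n$, then $n$ is even and a Hadamard matrix of order $n/2$ exists.
\end{description}
\end{lem}
\begin{proof}
The minimum is attained, as the sublevel sets are compact. Large multiples of $I+E$ are strictly feasible, so by SDP duality there is $N\in\NN$ with $E\succeq N$ and $\gamma(W)=N\bullet|W|$.

Let $t_i=\sqrt{u_i}$ and $\Theta=\Diag(t)$. We can write $W=\Theta P\Theta$ with $I\succeq P\succeq O$; if $u_i=0$, row $i$ of $W$ vanishes and we let row and column $i$ of $P$ vanish too. The matrix $R=2P-I$ has its eigenvalues in $[-1,1]$, so its Frobenius norm satisfies $\|R\|_F^2\le n$. Also $|P|\le\frac12(I+|R|)$.

Next, $M=\Theta N\Theta$ lies in $\NN$ and satisfies $tt\T\succeq M$. Its eigenvalues therefore obey $\lambda_1\le1$ and $0\ge\lambda_2\ge\dots\ge\lambda_n$. Put $\sigma=-\sum_{i\ge2}\lambda_i$. From $\tr M\ge0$ we get $0\le\sigma\le\lambda_1\le1$. Moreover $\tr M\le1-\sigma$ and $\|M\|_F^2\le1+\sigma^2$. Thus
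\begin{equation}\label{est}
\gamma(W)=M\bullet|P|\le\tfrac12\bigl(\tr M+M\bullet|R|\bigr)\le\tfrac12\Bigl(1-\sigma+\sqrt{n(1+\sigma^2)}\Bigr).
\end{equation}
The right-hand side is convex in $\sigma$. Its values at $0$ and $1$ are the two terms in $\beta_n$, which proves (a).

In the situation of (b), \eqref{est} forces $\sigma=\lambda_1=1$, $\tr M=0$ and $M\bullet|R|=\sqrt{2n}$. Hence $\|M\|_F^2=2$, $\|R\|_F^2=n$ and $|R|=\sqrt{n/2}\,M$. In particular $R$ is orthogonal, and the nonzero eigenvalues of $M$ are $1$ and $-1$. So $M=aa\T-bb\T=fg\T+gf\T$, where $f=(a+b)/\sqrt2$ and $g=(a-b)/\sqrt2$.

Since $M\in\NN$ has trace zero, its diagonal vanishes, and $f$ and $g$ have disjoint supports. These cover all indices because $R$ has no zero row. After reordering,
$$R=\begin{bmatrix}O&K\\K\T&O\end{bmatrix},\qquad KK\T=I,\quad K\T K=I\,.$$
So $K$ is square of order $n/2$. The matrix $|K|$ has rank one, and its rows and columns have unit length. All its entries are therefore equal, and $\sqrt{n/2}\,K$ is a Hadamard matrix.
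\end{proof}

\begin{thm}\label{main}
For every symmetric $n\times n$ matrix $C$,
$$\beta_n\,\aC(C)\le\aN(C)\le\aC(C)\,.$$
For $n\ge6$, equality holds on the left for some $C\notin\PP$ if and only if a Hadamard matrix of order $n/2$ exists. Moreover $\rho_n({\rm Nest},{\rm cop})=(1+o(1))\sqrt{n/2}$.
\end{thm}
\begin{proof}
We may assume $C\notin\PP$. If $W$ is optimal for $\aN(C)$, then $W\ne O$, and $W/\gamma(W)$ satisfies (F1) with a suitable $Z$. Hence
$$\aC(C)\le\aN(C)/\gamma(W)\le\aN(C)/\beta_n\,.$$
Equality throughout requires $\gamma(W)=\beta_n$, so Lemma~\ref{major}(b) gives the necessity.

For sufficiency let $H$ be a Hadamard matrix of order $m=n/2$, and take
$$C=-\begin{bmatrix}O&H\\H\T&O\end{bmatrix}.$$
As $C^2=mI$, the matrix $P=\frac12(I-C/\sqrt m)$ is an orthogonal projection. The choice $W=P/n$, $u=e/n$ shows $\aN(C)\le-\sqrt m/2$. Let $f$ and $g$ be the indicator vectors of the two halves of the index set. Under (F1),
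$$-C\bullet W\le2f\T Zg\le\tfrac12(f+g)\T Z(f+g)\le\tfrac12\,.$$
Thus $\aC(C)\ge-1/2$, and the ratio is $\sqrt m$.

Finally, a Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ \cite{Paley}. By the prime number theorem for arithmetic progressions, the largest such order below $n/2$ is $(1-o(1))n/2$. The asymptotic formula now follows from Proposition~\ref{basic}.
\end{proof}

The constant is also sharp for $n=4$. For $C=E-2I$, the matrix $W=(I-E/4)/4$ gives $\aN(C)\le-3/2$, while $\aC(C)\ge-\max|C_{ij}|=-1$. Hadamard matrices are a common source of gaps between relaxations; see \cite{WSNK} for a recent use with box constraints.

\section{Signed data matrices from finite fields}\label{signed}
Condition (F2) allows us to estimate a signed matrix $B$ through the second eigenvalue of an unsigned majorant $G\ge|B|$. Eigenvalues of unsigned graphs are used in a related way to construct almost Euclidean subspaces of $\ell^1$ in \cite{GLR}. We look for pairs in which many eigenvalues of $B$ exceed the second eigenvalue of $G$.

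In this section $q\ge2$ is a power of two, and $\chi(a)=(-1)^{{\rm Tr}\,a}$ is the canonical additive character of $\F_q$. Thus $\sum_t\chi(ta)$ equals $q$ for $a=0$ and vanishes otherwise. In the first construction, $G$ is, up to scaling, the collinearity matrix of a Wenger graph, whose spectrum was found in \cite{CLL}. The signing exploits that many Reed--Solomon codewords can be closer to one word than the minimum distance, an idea known from \cite{DMS}.

\begin{thm}\label{rs}
For $2\le k\le q$ there is a symmetric matrix $C$ of order $n=q^k$ with
$$\aN(C)=-\frac1n\binom qk,\qquad\aX(C)=\alpha^*(C)=-\frac{q-k+1}n\,.$$
Consequently, as $n\to\infty$,
$$\rho_n({\rm Nest},{\rm XGH})\ge n\,e^{-O(\sqrt{\ln n\ln\ln n})},\qquad\rho_n({\rm cop},{\rm XGH})\ge n^{1/2-o(1)}.$$
\end{thm}
\begin{proof}
Index the coordinates by $\F_q^k$. Let $\Pi_z$ be the permutation matrix of the translation by $z$; it is symmetric because $z+z=0$. With $v_a=(1,a,\dots,a^{k-1})$ define
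$$G=\frac1q\sum_{a,t\in\F_q}\Pi_{tv_a}\,,\qquad B=\frac1q\sum_{a,t\in\F_q}\chi(ta^k)\,\Pi_{tv_a}\,,\qquad C=(k-1)I-B\,.$$
Clearly $|B|\le G$. Identify $f\in\F_q^k$ with the polynomial $f(x)=\sum_{i<k}f_ix^i$, so that $f\cdot v_a=f(a)$. The vectors $\psi_f$ with entries $\psi_f(z)=\chi(f\cdot z)/\sqrt n$ form an orthonormal basis, and $\Pi_z\psi_f=\chi(f\cdot z)\psi_f$. Therefore
$$G\psi_f=\#\{a:f(a)=0\}\,\psi_f\,,\qquad B\psi_f=\#\{a:a^k+f(a)=0\}\,\psi_f\,.$$

Exactly $\binom qk$ monic polynomials of degree $k$ have $k$ distinct roots in $\F_q$. Let $P$ project onto the span of the corresponding $\psi_f$. Then $CP=-P$ and $C\succeq-P$, and every diagonal entry of $P$ is $\binom qk/n$. Any $(W,u)$ feasible for $\aN$ satisfies
$$C\bullet W\ge-P\bullet W\ge-P\bullet\Diag(u)=-\frac1n\binom qk\,,$$
with equality for $W=P/n$ and $u=e/n$.

A nonzero $f$ has at most $k-1$ roots, and $\psi_0=e/\sqrt n$ has eigenvalue $q$ for $G$. Hence $(k-1)I+\frac{q-k+1}nE\succeq G$. Under (F1) and (F2) we obtain
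$$B\bullet W\le G\bullet Z\le(k-1)\tr W+\frac{q-k+1}n\,,$$
that is, $\aX(C)\ge-(q-k+1)/n$.

To attain this value, take a monic $h$ of degree $k-1$ with $k-1$ distinct roots in $\F_q$. For $c\in\F_q$ put $f^{(c)}=(x+c)h-x^k=f^{(0)}+ch$, and let $y=\sum_c\psi_{f^{(c)}}$. The eigenvalue of $C$ at $\psi_{f^{(c)}}$ is $0$ if $c$ is a root of $h$, and $-1$ otherwise. So $y\T Cy=-(q-k+1)$. Further,
$$y(z)=\psi_{f^{(0)}}(z)\sum_c\chi(c\,h\cdot z)$$
has modulus $q/\sqrt n$ at the $n/q$ points with $h\cdot z=0$ and vanishes elsewhere. Thus $\|y\|_1^2=n$ and $\alpha^*(C)\le-(q-k+1)/n$.

Now let $n$ be any large integer. Choose $k=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ and the power of two $q$ with $q\le n^{1/k}<2q$. Then $2\le k\le q$, and Proposition~\ref{basic} gives
$$\rho_n({\rm Nest},{\rm XGH})\ge\frac1q\binom qk\ge\frac{(q/k)^k}q\ge\frac n{(2k)^k\,n^{1/k}}=n\,e^{-O(\sqrt{\ln n\ln\ln n})}.$$
By Theorem~\ref{main}, $\rho_n({\rm cop},{\rm XGH})\ge\rho_n({\rm Nest},{\rm XGH})/\beta_n$.
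\end{proof}

So the exponent of the gain over Nesterov's bound rises from $1/2$ to the largest possible value $1$ once the $n$ equations (F2) are imposed. To separate $\aT$ from $\aX$ we use a signed incidence matrix of an affine plane. Such matrices appear as phased block designs in \cite{FJMPW}; we verify the properties we need.

\begin{lem}\label{plane}
There is a symmetric matrix $B$ of order $2q^2+q$ such that, with $G=|B|$ and $\tau=2q(q+1)$,
\begin{description}
\item[(a)] $B^2/\sqrt2+B\succeq O$ and $G^2+G\succeq O$;
\item[(b)] $G\bullet\hat Z\le\tr\hat Z+\frac12q^{-3/2}\,E\bullet\hat Z$ for all $\hat Z\in\PP\cap\NN$; and
\item[(c)] $\diag B=0$, $\tr B^2=\tau$, $\tr B^3=0$ and $E\bullet(G^2+G)\le2q\tau$.
\end{description}
\end{lem}
\begin{proof}
The plane $\F_q^2$ has $q^2$ points and $q^2+q$ lines. Each line contains $q$ points, and each point is on $q+1$ lines. Let $\omega(p,p')=p_1p_2'+p_2p_1'$, and fix a point $p_\ell$ on every line $\ell$. Define
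$$F_{p\ell}=\begin{cases}\chi(\omega(p_\ell,p))/\sqrt q&\text{if }p\in\ell,\\0&\text{otherwise,}\end{cases}\qquad B=\begin{bmatrix}O&F\\F\T&O\end{bmatrix}.$$
For $p,p'\in\ell$ we have $\omega(p+p_\ell,p'+p_\ell)=0$, which means $\omega(p_\ell,p)+\omega(p_\ell,p')=\omega(p,p')$. Two distinct points are on exactly one line, so
$$FF\T=I+H/q\,,\qquad|F|\,|F|\T=I+E/q\,,$$
where $H_{pp'}=\chi(\omega(p,p'))$. Orthogonality of characters gives $H^2=q^2I$. The eigenvalues of $B$ therefore belong to $\{0,\pm\sqrt2\}$, and those of $G$ to $\{0,\pm1,\pm\sqrt{q+1}\}$. This proves (a).

The eigenvalue $\sqrt{q+1}$ of $G$ is simple. Its unit eigenvector $\phi$ has entries $(2q^2)^{-1/2}$ at the points and $(2q^2+2q)^{-1/2}$ at the lines. Hence $I+\sqrt q\,\phi\phi\T\succeq G$ and $\phi\phi\T\le E/(2q^2)$, which yields (b).

The first three claims of (c) follow from the block form of $B$ and its $2q^2(q+1)$ entries of modulus $1/\sqrt q$. The vector $Ge$ has entries $(q+1)/\sqrt q$ at the points and $\sqrt q$ at the lines. So $E\bullet(G^2+G)=\tau(q+\frac12+\sqrt q)\le2q\tau$.
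\end{proof}

\begin{thm}\label{tri}
There is a symmetric matrix $C$ of order $n=6q^2+3q$ with
$$\aX(C)\le-\frac1{1200\,q}\qquad\text{and}\qquad\aT(C)\ge-\frac1{2q^{3/2}}\,.$$
Consequently $\rho_n({\rm XGH},{\rm tri})=\Omega(n^{1/4})$.
\end{thm}
\begin{proof}
We replace each coordinate in Lemma~\ref{plane} by three. With $D$ from \eqref{D} and $s=[1,1,-1]\T$, put
$$C=I\otimes D-B\otimes ss\T.$$
Below, $E_3$ is the all-ones matrix of order three.

Suppose $(W,Z)$ satisfies (F1)--(F3). Let $\hat Z$ be the matrix whose entries are the sums of the $3\times3$ blocks of $Z$. Then $\hat Z\in\PP\cap\NN$ and $E\bullet\hat Z\le1$. Applied to the diagonal blocks with the sign vector $e$, (F3) gives $\tr\hat Z\le(I\otimes D)\bullet W$. By Lemma~\ref{plane}(b),
$$(B\otimes ss\T)\bullet W\le(G\otimes E_3)\bullet Z=G\bullet\hat Z\le(I\otimes D)\bullet W+\tfrac12q^{-3/2}.$$
This is the estimate for $\aT(C)$.

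For the other one, let $\kappa=1/\sqrt2$, and let $\Lambda$ be the common diagonal part of $B^2$ and $G^2$. The matrix $\Sigma=(3I_3-E_3)/2$ is positive semidefinite, has unit diagonal, and satisfies $|\Sigma|\le E_3$ and $e\T\Sigma e=0$. Define
\begin{equation}\label{WZ}
W=(\kappa B^2+B)\otimes ss\T+(1-\kappa)\,\Lambda\otimes\Sigma\,,\qquad Z=(G^2+G)\otimes E_3\,.
\end{equation}
Both matrices are positive semidefinite by Lemma~\ref{plane}(a), and both have diagonal part $\Lambda\otimes I_3$. Since $|B^2|\le G^2$ and $\Lambda\le G^2$, we also have $|W|\le Z$.

Now $D\bullet ss\T=100/11$ and $D\bullet\Sigma=96/11$. Using Lemma~\ref{plane}(c) we find
$$(I\otimes D)\bullet W=\frac{96+4\kappa}{11}\,\tau\,,\qquad(B\otimes ss\T)\bullet W=9\tau\,,\qquad E\bullet Z\le18q\tau\,.$$
Therefore $C\bullet W=-(3-2\sqrt2)\tau/11<-\tau/66$. After division by $18q\tau$, the pair \eqref{WZ} satisfies (F1) and (F2) and has objective value below $-1/(1200q)$.

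The ratio of the two bounds is thus at least $\sqrt q/600$. For general large $n$, take the largest power of two $q$ with $9q^2\le n$ and apply Proposition~\ref{basic}.
\end{proof}

The constant here is small, so this separation is of an asymptotic nature. A larger exponent is obtained if we accept the matrix $\tilde Z$ of order $n^2$. For this we regard $Q_C$ itself as the data matrix of a problem over the $\ell^1$-ball in $\R^{2n}$.

\begin{thm}\label{pair}
For every symmetric $C$,
$$\aT(Q_C)\le\aC(C)\,,\qquad\aX(C)\le\aP(Q_C)\le\alpha^*(Q_C)=\alpha^*(C)\,.$$
Consequently $\rho_n({\rm tri},{\rm pair})\ge n^{1/2-o(1)}$, and this gain occurs on instances for which $\aP$ is exact.
\end{thm}
\begin{proof}
Let $X$ be feasible for \eqref{cop}. Then $W=Z=X$ satisfies (F1) and (F2). Every matrix of order three in $\PP\cap\NN$ is a sum of matrices $yy\T$ with $y\ge0$ \cite{Dia}. So Lemma~\ref{cut} yields (F3), and the first inequality follows.

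Let $A=[I_n,-I_n]$. Then $Q_C=A\T CA$, and $A$ maps the $\ell^1$-ball of $\R^{2n}$ onto that of $\R^n$. Hence $\alpha^*(Q_C)=\alpha^*(C)$.

Now let $(W,Z,\tilde Z)$ be feasible for $\aP(Q_C)$. The rows of $A$ are rows of $T$; let $Z'$ be the corresponding principal submatrix of $\tilde Z$, and put $W'=AWA\T$. By (F4), $Z'\succeq O$, $|W'|\le Z'$ and $\diag W'=\diag Z'$. Also $Z'\le|A|Z|A|\T$, which gives $E\bullet Z'\le E\bullet Z\le1$. Thus $(W',Z')$ is feasible for $\aX(C)$, and $C\bullet W'=Q_C\bullet W$.

The last assertion follows by inserting the matrices $C$ of Theorem~\ref{rs}.
\end{proof}

\section{Random data matrices}
In the simulations of \cite{BFR}, the discrepancy between $\aN$ and $\aC$ grew from $n=10$ to $n=20$. We report no numerical experiments, but the following observation shows that the order $\sqrt n$ in Theorem~\ref{main} is already reached by random instances.

\begin{prop}
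Let the entries $C_{ij}$, $i\le j$, be independent and uniform on $[-1,1]$. For every $\varepsilon>0$, with probability tending to one,
$$-1\le\aC(C)\le\alpha^*(C)\le-1+\varepsilon\,,\qquad\aN(C)\le-\Bigl(\frac4{3\sqrt3\,\pi}-\varepsilon\Bigr)\sqrt n\,.$$
\end{prop}
\begin{proof}
Condition (F1) gives $\aC(C)\ge-\max|C_{ij}|$, and $\alpha^*(C)\le\min_iC_{ii}$. This proves the first claim. Let $P$ project onto the span of the eigenvectors of $C$ with negative eigenvalues. Then $W=P/n$ shows $\aN(C)\le\frac1n\sum_i\min\{\lambda_i(C),0\}$. By Wigner's theorem \cite{Wig}, the empirical spectral distribution of $C/\sqrt{n/3}$ converges weakly, in probability, to the density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. The integral of the bounded continuous function $\max\{-2,\min\{x,0\}\}$ against this density is $-4/(3\pi)$, and the second claim follows.
\end{proof}

\section{Extensions to the $\ell^p$-ball, $1<p<2$}
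Finally, consider $\alpha_p^*=\min\{y\T Cy:y\in B_p\}$, and let $\nu=n^{2(p-1)/p}$. Every $y\in B_p$ has $\|y\|_1^2\le\nu$ and $\|y\|_2\le1$. In \cite{BFR} this leads to the bound $\nu\,\aC(C)$, besides the eigenvalue bound. Both are dominated by a bound $\aX_p$ from \cite[Section~4]{XGH}. By the proof of Proposition~\ref{two}, it is the minimum of $C\bullet W$ under (F1) and (F2), with $E\bullet Z\le1$ replaced by
$$E\bullet Z\le\nu\,,\qquad\tr W\le1\,.$$
Let $\aT_p$ be the bound obtained by adding (F3).

\begin{thm}
For every symmetric $C$ we have $\aX_p\le\aT_p\le\alpha_p^*$. For fixed $p\in(1,8/5)$, the matrices of Theorem~\ref{tri} satisfy
$$\aX_p/\aT_p=\Omega\bigl(n^{\min\{1/4,\;2/p-5/4\}}\bigr).$$
In particular, the gain is of order at least $n^{1/4}$ for $p\le4/3$.
\end{thm}
\begin{proof}
Validity follows from Lemma~\ref{cut} as before. Dropping the trace constraint and scaling gives $\aT_p\ge\nu\,\aT(C)\ge-\nu/(2q^{3/2})$. The pair \eqref{WZ} has $\tr W=3\tau$ and $E\bullet Z\le18q\tau$. It becomes feasible for $\aX_p$ when multiplied by $\min\{\nu,6q\}/(18q\tau)$, so $\aX_p\le-\min\{\nu,6q\}/(1200q)$. The ratio is therefore at least $\min\{1,6q/\nu\}\sqrt q/600$, and $q$ is of order $\sqrt n$.
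\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AnBu} K.M. Anstreicher and S. Burer, D.C. versus copositive bounds for standard QP, {\em J. Global Optim.} 33 (2005), 299--312.
\bibitem{AoXia} Y. Ao and Y. Xia, The optimal D.C. bound is dominated by the reciprocal of the Lov\'asz theta number, arXiv:2611.29895 (2026).
\bibitem{BM} F. Barahona and A.R. Mahjoub, On the cut polytope, {\em Math. Program.} 36 (1986), 157--173.
\bibitem{Bh} V. Bhattiprolu, Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531 (2026).
\bibitem{BdeK} I.M. Bomze and E. de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, {\em J. Global Optim.} 24 (2002), 163--185.
\bibitem{BFL} I.M. Bomze, F. Frommlet and M. Locatelli, Copositivity cuts for improving SDP bounds on the clique number, {\em Math. Program.} 124 (2010), 13--32.
\bibitem{BFR} I.M. Bomze, F. Frommlet and M. Rubey, Improved SDP bounds for minimizing quadratic functions over the $\ell^1$-ball, {\em Optim. Lett.} 1 (2007), 49--59; arXiv:math/0503174.
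\bibitem{CLL} S.M. Cioab\u{a}, F. Lazebnik and W. Li, On the spectrum of Wenger graphs, arXiv:1402.3341 (2014).
\bibitem{Dia} P.H. Diananda, On non-negative forms in real variables some or all of which are non-negative, {\em Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.
\bibitem{DMS} I. Dumer, D. Micciancio and M. Sudan, Hardness of approximating the minimum distance of a linear code, {\em IEEE Trans. Inform. Theory} 49 (2003), 22--37.
\bibitem{FJMPW} M. Fickus, J. Jasper, D.G. Mixon, J.D. Peterson and C.E. Watson, Polyphase equiangular tight frames and abelian generalized quadrangles, arXiv:1604.07488 (2016).
\bibitem{GLR} V. Guruswami, J.R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, arXiv:0709.0887 (2007).
\bibitem{Hsia} Y. Hsia, Complexity and nonlinear semidefinite programming reformulation of $\ell_1$-constrained nonconvex quadratic optimization, {\em Optim. Lett.} 8 (2014).
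\bibitem{KLL} H. K\"onig, D.R. Lewis and P.-K. Lin, Finite dimensional projection constants, {\em Studia Math.} 75 (1983), 341--358.
\bibitem{Nest} Y. Nesterov, Global quadratic optimization via conic relaxation, in: H. Wolkowicz, R. Saigal and L. Vandenberghe (eds.), {\em Handbook of Semidefinite Programming}, Kluwer, Boston, 2000, 363--387.
\bibitem{Paley} R.E.A.C. Paley, On orthogonal matrices, {\em J. Math. Phys.} 12 (1933), 311--320.
\bibitem{PT} M.\c{C}. P{\i}nar and M. Teboulle, On semidefinite bounds for maximization of a non-convex quadratic objective over the $\ell_1$ unit ball, {\em RAIRO Oper. Res.} 40 (2006), 253--265.
\bibitem{WSNK} H. Watanabe, T. Sato, K. Nakata and K. Kobayashi, Forest characterization of when SDP-RLT strengthens RLT for bilinear terms, arXiv:2610.27727 (2026).
\bibitem{Wig} E.P. Wigner, On the distribution of the roots of certain symmetric matrices, {\em Ann. of Math.} 67 (1958), 325--327.
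\bibitem{Xia} Y. Xia, New results on semidefinite bounds for $\ell_1$-constrained nonconvex quadratic optimization, {\em RAIRO Oper. Res.} 47 (2013), 285--297.
\bibitem{XGH} Y. Xia, Y.-J. Gong and S.-N. Han, A new semidefinite relaxation for $\ell_1$-constrained quadratic optimization and extensions, {\em Numer. Algebra Control Optim.} 5 (2015), 185--195; arXiv:1401.0081.
\end{thebibliography}
\end{document}
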